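\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pa}{\mathbf{pa}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hmu}{\widehat{\mu}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\RSS}{RSS}
\DeclareMathOperator{\AIC}{AIC}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{When to Stop Boosting Causal Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the numbers of iterations for which $L^2$-boosting with Gaussian kernels gives a consistent score for the causal order of a Causal Additive Model (CAM). Kertel and Klein proved consistency for one stopping time, a power of the sample size $N$ whose exponent is below $1/2$ and depends on unknown constants. They impose conditions on smoothness, tails, covering numbers and eigenvalues. We drop these conditions and show that a sequence of stopping times $m_N$ is consistent for all CAMs with square-integrable non-linear structural functions if and only if $m_N\to\infty$ and $\log m_N=o(N\log N)$. Both requirements remain necessary for structural functions in the Gaussian kernel space. The admissible range includes stopping times at which the prediction error diverges, so the regressions need not generalize for the order to be found. We also prove consistency of the data-driven rule that stops at the first increase of the Akaike Information Criterion.
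\end{abstract}

\section{Introduction}

To predict the effect of changing one part of a system, one has to know which variables drive which others. Experiments answer this question directly, but in genetics, medicine or industrial production they are often too costly or cannot be carried out. Causal discovery seeks the answer in observational data.

We describe the causal structure by a Directed Acyclic Graph (DAG). Methods based on conditional independence tests generally recover only an equivalence class of DAGs \citep{Spirtes}. Restricted Structural Equation Models (SEMs) can single out one graph: with non-linear functions and additive Gaussian noise, the distribution determines the DAG \citep{Peters}. For Causal Additive Models (CAMs), \citet{CAM} reduce the task to finding a causal order. They regress each variable on its predecessors and score an ordering by the sum of the logarithmic residual variances. Their consistency theorem for basis expansions assumes bounds on derivatives, fourth moments and a positive score gap. \citet{vdG} and \citet{Zhang} allow the number of variables to grow, and \citet{Nowzohour} estimate the noise densities as well.

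Such a score is computed from the data on which the regressions were fitted, so it matters how strongly these are regularized. For a related bivariate entropy score, \citet{Kpotufe} prove consistency with in-sample residuals under bandwidth restrictions, and their simulations show instability when the regressions overfit. The closest work to ours is that of \citet{KK}, who compute the score by $L^2$-boosting with Gaussian kernels.\footnote{Statements and section numbers attributed to \citet{KK} refer to the arXiv version of January 2024.} Their main theorem gives consistency in probability after
\begin{equation}\label{eq:KK}
m_{stop}=N^{\frac14\frac{C_u+C_d+1/2}{C_d+1}}
\end{equation}
iterations, where $N$ is the sample size and $C_d>C_u>0$ are constants from an assumption on the eigenvalues of the Gram matrices. The exponent is below $1/2$ and is not known to the user. Their experiments stop by the Akaike Information Criterion (AIC) instead, which the theorem does not cover. All of these results give sufficient conditions. We are not aware of a necessary and sufficient condition on the amount of regularization for any of these scores.

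This paper provides such a condition for the boosting score. It makes four contributions.
\begin{itemize}
\item Proposition~\ref{prop:generic} gives a criterion for the consistency of a regression-based score that involves only the fitted values at the sample points.
\item Theorem~\ref{thm:main} shows that stopping times $m_N$ are consistent for all CAMs if and only if $m_N\to\infty$ and $\log m_N=o(N\log N)$. The structural functions only have to be non-linear and square-integrable. Consistency holds almost surely and uniformly over the stopping times.
\item Proposition~\ref{prop:overfit} shows that the prediction error diverges at some of these stopping times. Hence no argument based on generalization can cover the whole range.
\item Theorem~\ref{thm:aic} shows that the AIC rule used by \citet{KK} in their low-dimensional experiments is consistent, with no cap on the number of iterations.
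\end{itemize}
Section~\ref{sec:cd} introduces the model and the general criterion. Section~\ref{sec:background} collects facts on boosting and Reproducing Kernel Hilbert Spaces (RKHSs). Section~\ref{sec:main} contains the results on stopping times, and Section~\ref{sec:conclusion} discusses their scope. The longer proofs are in the Appendix.

\section{Causal Discovery}\label{sec:cd}

Fix $p\ge2$. Let $G^0$ be a DAG on $\{1,\dots,p\}$ with at least one edge and with parent sets $\pa(k)$. The random vector $\mathbf X=(X_1,\dots,X_p)^\top$ is generated by
\begin{equation}\label{eq:sem}
X_k=\sum_{j\in\pa(k)}f_{kj}(X_j)+\varepsilon_k,\qquad k=1,\dots,p.
\end{equation}
We write $\mathbf X_A=(X_j)_{j\in A}$. Under a permutation $\pi$, node $k$ has the predecessors $\varpi_\pi(k)=\{j:\pi(j)<\pi(k)\}$. The set $\Pi^0$ of causal orderings consists of all $\pi$ with $\pa(k)\subset\varpi_\pi(k)$ for every $k$.

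\subsection{Identifiability}

By a CAM we mean a model that satisfies the following assumption.

\begin{assumption}\label{ass:cam}
The noise terms in \eqref{eq:sem} are independent, and $\varepsilon_k\sim\mathcal N(0,\sigma_k^2)$ with $\sigma_k>0$. For every edge $j\to k$, the Borel function $f_{kj}$ satisfies $\E f_{kj}(X_j)^2<\infty$ and is not almost everywhere equal to an affine function.
\end{assumption}

For $k\notin A$ let $v_{k,A}=\E[\Var(X_k\mid\mathbf X_A)]$. This number is finite, and it is positive because $\mathbf X$ has a density. It is the error of the best predictor of $X_k$ from $\mathbf X_A$, additive or not.

\begin{lemma}\label{lem:gap}
Under Assumption~\ref{ass:cam},
\[
\xi:=\min_{\pi\notin\Pi^0}\sum_{k=1}^p\log v_{k,\varpi_\pi(k)}-\sum_{k=1}^p\log\sigma_k^2>0 .
\]
\end{lemma}

This is a form of the identifiability result of \citet{Peters}. Since we do not assume differentiability, we give a proof in Appendix~\ref{app:generic}. It uses the characterization of leaves by \citet{Rolland}, with differences in place of derivatives.

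\subsection{Estimation of the Ordering}

We observe the first $N$ terms of an i.i.d.\ sequence $\mathbf x_1,\mathbf x_2,\dots$ of copies of $\mathbf X$. A statement holds \emph{eventually} if, with probability one, it holds for all sufficiently large $N$. The symbols $o(\cdot)$ and $O(\cdot)$ are also meant almost surely. For $u\in\R^N$, $\|u\|$ is the Euclidean norm, $\|u\|_N=\|u\|/\sqrt N$, and $\dist_N$ is the distance induced by $\|\cdot\|_N$. For a function $g$, the bold letter $\mathbf g\in\R^N$ denotes its values at the sample points.

Given regression estimates $\widehat f_{k,A}$ of $X_k$ on $\mathbf X_A$, with $\widehat f_{k,\emptyset}=0$, the score is
\[
\widehat S(\pi)=\sum_{k=1}^p\log\widehat\sigma^2_{k,\varpi_\pi(k)},\qquad
\widehat\sigma^2_{k,A}=\frac1N\sum_{\ell=1}^N\bigl(x_{\ell k}-\widehat f_{k,A}(\mathbf x_{\ell A})\bigr)^2 .
\]

\begin{definition}
The score is consistent for a CAM if $\Prob(\widehat S(\pi^0)<\widehat S(\pi))\to1$ for all $\pi^0\in\Pi^0$ and $\pi\notin\Pi^0$.
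\end{definition}

This is the conclusion of the main theorem of \citet{KK}. We will obtain the stronger statement that eventually
\begin{equation}\label{eq:separation}
\min_{\pi\notin\Pi^0}\widehat S(\pi)-\max_{\pi^0\in\Pi^0}\widehat S(\pi^0)\ge\frac\xi2 .
\end{equation}
Proposition~1 of \citet{KK} asks that the training error and the prediction error of every regression agree in the limit. The next result replaces this non-overfitting condition by a condition on dimension.

\begin{proposition}\label{prop:generic}
For every CAM there are $\rho,\delta\in(0,1]$ with the following property. For each $N$ and each pair $(k,A)$ with $k\notin A$, let $\mathcal E_{k,A}$ be a set of regression estimates, which may depend on the sample in any way. Suppose that:
\begin{enumerate}
\item There are linear subspaces $W_A\subset\R^N$, determined measurably by $\mathbf x_{1A},\dots,\mathbf x_{NA}$, such that eventually $\dim W_A\le\rho N$ and $\dist_N(\widehat{\mathbf f},W_A)\le\delta$ for all $\widehat f\in\mathcal E_{k,A}$.
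\item If $A=\varpi_{\pi^0}(k)$ for some $\pi^0\in\Pi^0$, then eventually every estimate in $\mathcal E_{k,A}$ has $\widehat\sigma_{k,A}\le\sigma_k+\delta$.
\end{enumerate}
Then eventually \eqref{eq:separation} holds for all choices of $\widehat f_{k,A}\in\mathcal E_{k,A}$ simultaneously.
\end{proposition}

\paragraph{Sketch of the proof}
Given the predictors, the errors $x_{\ell k}-\E[X_k\mid\mathbf X_A=\mathbf x_{\ell A}]$ are independent and centered, and $W_A$ is fixed. A fixed subspace of dimension $\rho N$ absorbs only a small part of their sum of squares. Thus Condition~1 keeps $\widehat\sigma^2_{k,A}$ from falling much below $v_{k,A}$. Condition~2 bounds the score of a causal ordering from above, and Lemma~\ref{lem:gap} separates the two bounds. Appendix~\ref{app:generic} gives the details.

\section{Background and Preliminaries}\label{sec:background}

Variable $j$ is equipped with the Gaussian kernel $K_j(x,x')=\exp(-(x-x')^2/(2\varsigma_j))$, $\varsigma_j>0$, and its RKHS $H_j$. For $A\ne\emptyset$, the additive kernel $K_A=\sum_{j\in A}K_j$ has the RKHS $H_A$ of all sums $g=\sum_{j\in A}g_j$ with $g_j\in H_j$. Its squared norm is the minimum of $\sum_j\|g_j\|_{H_j}^2$ over such representations.

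In this section we fix one regression, with response vector $y=(x_{1k},\dots,x_{Nk})^\top$ and Gram matrix $\Gamma=(K_A(\mathbf x_{\ell A},\mathbf x_{\ell'A})/N)_{\ell,\ell'}$. The trace of $\Gamma$ is $|A|$. Almost surely the observed values of each variable are distinct, and then $\Gamma$ is positive definite. Let $\hmu_1\ge\dots\ge\hmu_N>0$ be its eigenvalues and $u_1,\dots,u_N$ orthonormal eigenvectors, chosen as measurable functions of $\Gamma$. Put $w_i=u_i^\top y$. For $0\le r<N$, let $Q_r$ be the orthogonal projection onto the span of $u_{r+1},\dots,u_N$.

\subsection{Boosting}

Fix a step size $\upsilon\in(0,1]$ and a penalty $\lambda>0$. Boosting starts from $\widehat f^{(0)}=0$ and sets $\widehat f^{(m+1)}=\widehat f^{(m)}+\upsilon g$, where $g$ minimizes $\|y-\widehat{\mathbf f}^{(m)}-\mathbf g\|_N^2+\lambda\|g\|_{H_A}^2$. As in \citet{BY}, the fitted values are $\widehat{\mathbf f}^{(m)}=B^{(m)}y$ with
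\[
B^{(m)}=I-\bigl(I-\upsilon\Gamma(\Gamma+\lambda I)^{-1}\bigr)^m .
\]
Let $d_i=\upsilon\hmu_i/(\hmu_i+\lambda)$ and $a_i=-\log(1-d_i)$. Then
\begin{equation}\label{eq:rss}
\RSS(m):=\|y-\widehat{\mathbf f}^{(m)}\|^2=\sum_{i=1}^Ne^{-2ma_i}w_i^2,\qquad
\tr B^{(m)}=\sum_{i=1}^N(1-e^{-ma_i}).
\end{equation}
Because $\hmu_i\le p$ and $a_i\le\log(1+\hmu_i/\lambda)$, we have
\begin{equation}\label{eq:a}
\kappa\hmu_i\le d_i\le a_i\le\hmu_i/\lambda,\qquad\text{where }\kappa:=\upsilon/(p+\lambda).
\end{equation}

\subsection{Reproducing Kernel Hilbert Spaces}

The interpolant of $\mathbf g$ with minimal norm has squared norm $\mathbf g^\top(N\Gamma)^{-1}\mathbf g$. Hence every $g\in H_A$ satisfies
\begin{equation}\label{eq:interp}
\sum_{i=1}^N\frac{(u_i^\top\mathbf g)^2}{N\hmu_i}\le\|g\|_{H_A}^2,
\qquad\text{and therefore}\qquad
\|Q_r\mathbf g\|_N^2\le\hmu_{r+1}\|g\|_{H_A}^2 .
\end{equation}
The first inequality is an equality on the span of the functions $K_A(\cdot,\mathbf x_{\ell A})$, which contains $\widehat f^{(m)}$. With $(1-e^{-t})^2\le t$ and \eqref{eq:a}, this gives
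\begin{equation}\label{eq:norm}
\|\widehat f^{(m)}\|_{H_A}^2=\sum_{i=1}^N\frac{(1-e^{-ma_i})^2w_i^2}{N\hmu_i}\le\frac m\lambda\|y\|_N^2 .
\end{equation}

We use two descriptions of the univariate Gaussian RKHS $H$ with parameter $\varsigma$. Let $\varphi_v$ be the density of $\mathcal N(0,v)$ and $\varphi=\varphi_1$. By \citet[Theorem~10.12]{Wendland}, $H$ consists of the real functions $g(x)=\int\widetilde g(\omega)e^{\mathrm i\omega x}d\omega$ for which
\begin{equation}\label{eq:fourier}
\|g\|_H^2=\int\frac{|\widetilde g(\omega)|^2}{\varphi_{1/\varsigma}(\omega)}\,d\omega<\infty .
\end{equation}
By \citet[Theorem~1]{Minh}, $H$ has the orthonormal basis
\begin{equation}\label{eq:onb}
x\mapsto(\varsigma^jj!)^{-1/2}x^je^{-x^2/(2\varsigma)},\qquad j=0,1,2,\dots
\end{equation}

\begin{lemma}\label{lem:rkhs}
\begin{enumerate}
\item For $g\in H$ and $r\ge0$, the $r$-th derivative satisfies $\|g^{(r)}\|_\infty^2\le(2/\varsigma)^rr!\,\|g\|_H^2$.
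\item Let $h$ be Lipschitz with compact support. There is a constant $C$ such that for every $T\ge1$ some $g_T\in H$ satisfies $\|g_T-h\|_\infty\le C/T$ and $\|g_T\|_H^2\le Ce^{\varsigma T^2/2}$. In particular, $H$ is dense in $L^2(P)$ for every probability measure $P$ on $\R$.
\item A non-zero $g\in H$ is not affine, and $g(\cdot/b)\in H$ for all $b\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1., differentiate under the integral and apply the Cauchy--Schwarz inequality, using $\int\omega^{2r}\varphi_{1/\varsigma}(\omega)d\omega=(2r-1)!!\,\varsigma^{-r}\le(2/\varsigma)^rr!$. For 2., let $\psi$ be a real Schwartz function with integral one whose Fourier transform is supported in $[-1,1]$, and let $g_T$ be the convolution of $h$ with $T\psi(T\cdot)$. The Lipschitz property gives the first bound. The second follows from \eqref{eq:fourier}, since $\widetilde g_T$ is supported in $[-T,T]$ and is bounded in $L^2$ uniformly in $T$. For 3., \eqref{eq:fourier} shows that $H\subset L^2(\R)$, and a change of variables in \eqref{eq:fourier} gives the claim on dilations.
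\end{proof}

\section{Stopping Times for Boosting DAGs}\label{sec:main}

From now on $\widehat f_{k,A}$ is the boosting estimate after $m_{k,A}$ iterations. Section~\ref{sec:assumptions} compares our assumptions with the earlier ones, Section~\ref{sec:theorem} determines the admissible stopping times, and Section~\ref{sec:aic} treats the AIC.

\subsection{Assumptions}\label{sec:assumptions}

The parameters $p,\upsilon,\lambda,\varsigma_1,\dots,\varsigma_p$ are arbitrary and do not vary with $N$. Assumption~\ref{ass:cam} is our only condition on the distribution. \citet{KK} require $f_{kj}\in H_j$, which makes the structural functions bounded and analytic. They further require that all conditional means $\E[X_k\mid\mathbf X_A]$ be bounded, that all conditional laws of the residuals be uniformly sub-Gaussian, that an entropy integral be finite, and that the eigenvalues of the Gram matrices obey upper and lower bounds. Their models therefore satisfy Assumption~\ref{ass:cam}. So do models with step functions or non-linear polynomials, which are not in $H_j$.

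\subsection{Main Theorem}\label{sec:theorem}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item For every CAM there are $m_0\in\mathbb N$ and $c>0$ such that eventually \eqref{eq:separation} holds simultaneously for all stopping times with
\[
m_0\le m_{k,A}\le N^{cN}.
\]
\item Let all regressions use the same deterministic number $m_N\ge1$ of iterations. The score is consistent for every CAM if and only if
\begin{equation}\label{eq:window}
m_N\to\infty\qquad\text{and}\qquad\frac{\log m_N}{N\log N}\to0 .
\end{equation}
Condition \eqref{eq:window} is already necessary for consistency in all CAMs with $f_{kj}\in H_j$.
\end{enumerate}
\end{theorem}

\begin{remark}
The sequence \eqref{eq:KK} satisfies \eqref{eq:window}, so the main theorem of \citet{KK} is a special case. Sequences of order $\log N$, $N^{100}$ or $e^N$ satisfy it as well, whereas $m_N=N!$ does not. Since Part~1 is uniform, the stopping times may differ between regressions and may be chosen from the data.
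\end{remark}

\begin{proof}
Take $\rho$ and $\delta$ from Proposition~\ref{prop:generic}. Theorem~\ref{thm:misspec} in Section~\ref{sec:misspec} provides $c$ such that Condition~1 holds for all estimates with $m\le N^{cN}$. Lemma~\ref{lem:variance} in Section~\ref{sec:variance} provides $m_0$ such that Condition~2 holds for all estimates with $m\ge m_0$. For $A=\emptyset$ both conditions are immediate, with $W_\emptyset=\{0\}$. This proves Part~1 and the sufficiency of \eqref{eq:window}.

If \eqref{eq:window} fails, then along a subsequence either $m_N\le M$ for some $M$, or $m_N\ge N^{cN}$ for some $c>0$. Theorem~\ref{thm:sharp} in Section~\ref{sec:sharp} then provides a CAM with $f_{kj}\in H_j$ and orderings $\pi^0\in\Pi^0$ and $\pi'\notin\Pi^0$ such that $\Prob(\widehat S(\pi^0)<\widehat S(\pi'))\to0$ along this subsequence.
\end{proof}

\subsubsection{Boosting under an Arbitrary Ordering}\label{sec:misspec}

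On a bounded domain, balls in a Gaussian RKHS are very close to low-dimensional spaces \citep[Chapter~11]{Wendland}. \citet{Belkin} used this to bound eigenvalues and the fitting capacity of gradient descent without concentration arguments, and we follow his idea. We need a version for unbounded samples that is accurate up to a factor $e^{O(N)}$. It is obtained by interpolating at the most extreme observations.

\begin{lemma}\label{lem:poly}
Let $x\in\R^N$ have distinct entries, let $1\le r<N$, and let $C\ge1+\log\max\{1,8e\|x\|_N^2/\varsigma\}$. For every $g\in H$ there is a polynomial $q$ of degree less than $r$ with
\[
\max_{\ell\le N}|g(x_\ell)-q(x_\ell)|^2\le N^{-r}e^{CN}\|g\|_H^2 .
\]
Moreover, the Gram matrix of $x_1,\dots,x_N$ satisfies $\hmu_{r+1}\le N^{-r}e^{CN}$.
\end{lemma}

\begin{proof}
Number the points so that $|x_1|\ge\dots\ge|x_N|$, and let $q$ interpolate $g$ at $x_1,\dots,x_r$. For $j\le r<\ell$ we have $|x_\ell-x_j|\le2|x_j|$. The remainder formula for Lagrange interpolation and Lemma~\ref{lem:rkhs} give
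\[
|g(x_\ell)-q(x_\ell)|^2\le\frac{\|g^{(r)}\|_\infty^2}{(r!)^2}\prod_{j\le r}4x_j^2
\le\frac{(8/\varsigma)^r}{r!}\Bigl(\frac{N\|x\|_N^2}{r}\Bigr)^r\|g\|_H^2 ,
\]
where the geometric mean of $x_1^2,\dots,x_r^2$ was bounded by their arithmetic mean. The first claim follows from $r!\ge(r/e)^r$ and $(N/r)^{2r}\le e^N$.

For the second claim, choose a non-zero vector $\mathbf g$ in the span of $u_1,\dots,u_{r+1}$ that is orthogonal to the value vectors of all polynomials of degree less than $r$. Its interpolant $g$ of minimal norm has $\|g\|_H^2\le\|\mathbf g\|_N^2/\hmu_{r+1}$. Hence $\|\mathbf g\|_N^2\le\|\mathbf g-\mathbf q\|_N^2\le N^{-r}e^{CN}\|\mathbf g\|_N^2/\hmu_{r+1}$.
\end{proof}

\begin{theorem}\label{thm:misspec}
Let $\mathbf X$ follow a CAM, let $\rho\in(0,1]$ and put $c=\rho/(3p)$. Let $W_A$ consist of the value vectors of all sums $\sum_{j\in A}q_j(x_j)$ of polynomials of degree less than $r=\lceil2cN\rceil$. Then $\dim W_A\le\rho N$ for large $N$, and almost surely
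\[
\max_{m\le N^{cN}}\dist_N\bigl(\widehat{\mathbf f}^{(m)},W_A\bigr)\to0 .
\]
\end{theorem}

\begin{proof}
We have $\dim W_A\le pr\le2\rho N/3+p$. The empirical second moments of all variables converge, so eventually Lemma~\ref{lem:poly} applies to every predictor with one constant $C$. Approximate each additive component of $\widehat f^{(m)}$ separately. The Cauchy--Schwarz inequality and \eqref{eq:norm} give, for $m\le N^{cN}$,
\[
\dist_N\bigl(\widehat{\mathbf f}^{(m)},W_A\bigr)^2\le pN^{-r}e^{CN}\|\widehat f^{(m)}\|_{H_A}^2\le\frac p\lambda\|y\|_N^2\,N^{-cN}e^{CN}\to0 .\qedhere
\]
\end{proof}

\subsubsection{Boosting under a Causal Ordering}\label{sec:variance}

Condition~2 asks only for an upper bound on the training error. The usual bias bound for boosting \citep{BY,RWY} is enough for this.

\begin{lemma}\label{lem:variance}
For every CAM and $\delta>0$ there is $m_0$ such that almost surely
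\[
\limsup_{N\to\infty}\ \sup_{m\ge m_0}\|y-\widehat{\mathbf f}^{(m)}\|_N<\sigma_k+\delta
\]
for every regression of $X_k$ on a non-empty set $A\supset\pa(k)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rkhs}, each $f_{kj}$ can be approximated in mean square by elements of $H_j$. Hence some $g\in H_A$ has $\E(X_k-g(\mathbf X_A))^2<(\sigma_k+\delta/2)^2$. From \eqref{eq:a} and \eqref{eq:interp},
\[
\|(I-B^{(m)})\mathbf g\|_N^2\le\|g\|_{H_A}^2\max_i\hmu_ie^{-2\kappa m\hmu_i}\le\frac{\|g\|_{H_A}^2}{\kappa m}.
\]
Since $I-B^{(m)}$ is a contraction, $\|y-\widehat{\mathbf f}^{(m)}\|_N\le\|y-\mathbf g\|_N+\|g\|_{H_A}/\sqrt{\kappa m}$. Choose $m_0$ so that the last term is at most $\delta/2$ for each of the finitely many regressions, and apply the strong law of large numbers to the first term.
\end{proof}

\subsubsection{Stopping Too Early or Too Late}\label{sec:sharp}

Let $G^0$ have the single edge $1\to2$. Let $\pi^0\in\Pi^0$ be the identity, and let $\pi'\notin\Pi^0$ exchange $1$ and $2$. We write $\widehat S_m$ for the score when all regressions use $m$ iterations.

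\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item For every $M\in\mathbb N$ there is a CAM on $G^0$ with $f_{21}\in H_1$ such that eventually $\widehat S_m(\pi')<\widehat S_m(\pi^0)$ for all $1\le m\le M$.
\item For every $c>0$ there is a CAM on $G^0$ with $f_{21}\in H_1$ such that eventually $\widehat S_m(\pi')<\widehat S_m(\pi^0)$ for all $m\ge N^{cN}$.
\end{enumerate}
\end{theorem}

For $p=2$ the score thus selects the reversed edge. The proof is in Appendix~\ref{app:sharp}, and we describe the idea of Part~2 here. For $c<1$, boosting has used about $cN$ degrees of freedom after $N^{cN}$ iterations. This alone does not reverse the comparison, because both directions lose about the same number. What matters is where they are spent: boosting interpolates every observation whose predictor lies outside a fixed interval. A similar saturation is known for discrete orthogonal polynomials \citep{Rakhmanov}. In the causal direction the noise is homoscedastic, so it is irrelevant which observations are interpolated. In the reverse direction the conditional variance varies. We construct a model in which the excess variance that reveals the wrong direction lies in the tails, where boosting removes it.

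Already inside the range \eqref{eq:window}, the regressions can be useless for prediction.

\begin{proposition}\label{prop:overfit}
Let $j$ and $k$ be the first and second node in a causal ordering of a CAM. There is a sequence $m_N$ satisfying \eqref{eq:window} such that, with probability tending to one, the regression of $X_k$ on $X_j$ has
\[
\E\bigl[(X_k-\widehat f^{(m_N)}(X_j))^2\bigm|\mathbf x_1,\dots,\mathbf x_N\bigr]\ge\sqrt N .
\]
Here $\mathbf X$ is independent of the sample.
\end{proposition}

The proof is in Appendix~\ref{app:overfit}. The training error is at most $\|y\|_N^2=O(1)$. The non-overfitting condition of \citet{KK} therefore fails for this sequence, although the score is consistent.

\subsection{Stopping by the AIC}\label{sec:aic}

For a fixed $\alpha>0$ and each regression define
\[
\AIC(m)=\RSS(m)+\alpha\tr B^{(m)},\qquad\widehat m=\min\{m\ge1:\AIC(m+1)>\AIC(m)\}.
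\]
With $\alpha=1$ this is the rule in Section~5.2 of \citet{KK}. The weight $\alpha$ need not be related to the noise variance.

\begin{theorem}\label{thm:aic}
For every CAM and every $\alpha>0$, if each regression is stopped at its own $\widehat m$, then eventually \eqref{eq:separation} holds.
\end{theorem}

The proof rests on a deterministic bound for $\widehat m$. This bound is exponential in $N$, so it becomes useful only in combination with Theorem~\ref{thm:misspec}.

\begin{lemma}\label{lem:aic}
Let $\beta=\lambda/(p+\lambda)$ and $D=\log\bigl(4\beta^{-2}(1+\|y\|_N^2/\alpha)\bigr)$. If $\Gamma$ is positive definite, then $\widehat m\le1+\kappa^{-1}DN^2e^{4DN}$.
\end{lemma}

\begin{proof}
By \eqref{eq:rss},
\begin{equation}\label{eq:aicdiff}
\frac{\AIC(m+1)-\AIC(m)}{\alpha}\ge\sum_{i=1}^Nd_ie^{-ma_i}\Bigl(1-\frac{2w_i^2}{\alpha}e^{-ma_i}\Bigr).
\end{equation}
Note that $e^{-a_i}=1-d_i\ge\beta$, and hence $a_i\le d_i/(1-d_i)\le d_i/\beta$. Put
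\[
s_i=\log\bigl(4\beta^{-2}(1+w_i^2/\alpha)\bigr)\ge1,\qquad\tau_i=s_i/a_i .
\]
Then $2w_i^2/\alpha\le\beta^2e^{s_i}/2$, and $\sum_is_i\le DN$ by Jensen's inequality. For this proof, renumber the indices so that $\tau_1\le\dots\le\tau_N$. Let $n$ minimize
\[
\Phi_i=\log\tau_i-3s_i-4\sum_{j<i}s_j .
\]
For $i>n$, the inequality $\Phi_i\ge\Phi_n$ gives
\[
\log(\tau_i/\tau_n)\ge3s_i+s_n+4\sum_{n<j<i}s_j\ge2s_i+s_n+(i-n).
\]
Using $s_i\le e^{s_i}$ and $1/\tau_n\le a_n$, we obtain
\begin{equation}\label{eq:future}
a_ie^{s_i}\le e^{2s_i}/\tau_i\le a_ne^{-s_n}e^{-(i-n)},\qquad i>n .
\end{equation}

Now take $m=\lceil\tau_n\rceil$ in \eqref{eq:aicdiff}. For $i\le n$ we have $ma_i\ge s_i$, so the bracket is at least $1/2$. These terms are positive, and since $ma_n\le s_n+a_n$, the term $i=n$ is at least $\beta^2a_ne^{-s_n}/2$. A term with $i>n$ is at least $-\beta^2a_ie^{s_i}/2$. By \eqref{eq:future}, the whole sum is at least
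\[
\tfrac12\beta^2a_ne^{-s_n}\Bigl(1-\frac1{e-1}\Bigr)>0 .
\]
Thus $\widehat m\le1+\tau_n$. From $\Phi_n\le\Phi_1$ we get $\tau_n\le\tau_1e^{4DN}$. Finally, the largest eigenvalue of $\Gamma$ is at least $1/N$, so $\max_ia_i\ge\kappa/N$ and $\tau_1\le DN^2/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aic}]
Take $\rho$ and $\delta$ from Proposition~\ref{prop:generic}. Lemma~\ref{lem:aic} gives $\log\widehat m=O(N)$, so Theorem~\ref{thm:misspec} yields Condition~1. By the definition of $\widehat m$,
\[
\RSS(\widehat m)-\RSS(\widehat m+1)<\alpha\sum_id_i\le\alpha p/\lambda .
\]
By \eqref{eq:rss}, $\RSS$ is convex and non-increasing. With $m_0$ from Lemma~\ref{lem:variance}, it follows that
\[
\RSS(\widehat m)\le\RSS(\widehat m+m_0)+m_0\alpha p/\lambda\le\RSS(m_0)+m_0\alpha p/\lambda .
\]
Dividing by $N$ and applying Lemma~\ref{lem:variance} gives Condition~2.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

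The boosting score finds the causal order of every CAM exactly when the number of iterations diverges and its logarithm is $o(N\log N)$. Consistency requires no smoothness of the structural functions and no generalization of the fitted regressions. It is enough that the fit under a causal ordering is good and that all fitted values stay close to a space of small relative dimension that is determined by the predictors. Past the upper limit, boosting erases the residuals in the tails, and this can reverse an edge. That limit lies far beyond any feasible run. In large samples the relevant risk is therefore to stop too early, and the AIC rule avoids it.

Our results are asymptotic and concern fixed $p$ and the score on orderings. They make no claim about the greedy component-wise algorithm that \citet{KK} propose for large $p$. The constants $m_0$ and $c$ depend on the model, and by Theorem~\ref{thm:sharp} they must. The scale $N\log N$ comes from the Gaussian kernel. Proposition~\ref{prop:generic} applies to any base learner, and the exact ranges for splines or Mat\'ern kernels remain to be determined.

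\appendix

\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $q^0$ be the density of $\mathbf X$. For a permutation $\pi$, let $q^\pi$ be the density under which, successively along $\pi$, the $k$-th variable is conditionally Gaussian with mean $\E[X_k\mid\mathbf X_{\varpi_\pi(k)}=\mathbf x_{\varpi_\pi(k)}]$ and variance $v_{k,\varpi_\pi(k)}$. Taking expectations of the two log-densities gives
\[
2\,\mathrm{KL}(q^0\,\|\,q^\pi)=\sum_k\log v_{k,\varpi_\pi(k)}-\sum_k\log\sigma_k^2 .
\]
It thus suffices to show that $q^0=q^\pi$ almost everywhere implies $\pi\in\Pi^0$.

Let $k$ be the last node of $\pi$, and suppose that $k$ has children in $G^0$. Let $j$ be the child of $k$ that comes last in some causal ordering. Among the $p$ conditional densities whose product is $q^0$, only that of $X_j$ involves both $x_j$ and $x_k$. Hence
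\[
\log q^0(\mathbf x)=\sigma_j^{-2}x_jf_{jk}(x_k)+F_1(\mathbf x)+F_2(\mathbf x),
\]
where $F_1$ does not depend on $x_j$ and $F_2$ does not depend on $x_k$. On the other hand, $\log q^\pi$ is quadratic in $x_k$ with a constant leading coefficient. Apply to both log-densities a second difference in $x_k$ with step $t$ and a first difference in $x_j$ with step $1$. For every $t$ we obtain
\[
f_{jk}(x+t)-2f_{jk}(x)+f_{jk}(x-t)=0\quad\text{for almost all }x .
\]
The function $f_{jk}$ is locally integrable, because $X_k$ has a positive continuous density and $\E f_{jk}(X_k)^2<\infty$. Integrate against a test function, divide by $t^2$ and let $t\to0$. This shows that $f_{jk}''=0$ as a distribution, which contradicts Assumption~\ref{ass:cam}.

So $k$ has no children. Integrating out $x_k$ gives the same equality of densities for the model on the other $p-1$ nodes. By induction, $\pi\in\Pi^0$.
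\end{proof}

We use the Hanson--Wright inequality \citep[Theorem~1.1]{RV}. If $\eta\in\R^N$ has independent centered entries with sub-Gaussian norms at most $s$, then for every matrix $Q$ and $t>0$,
\[
\Prob\bigl(|\eta^\top Q\eta-\E\eta^\top Q\eta|>t\bigr)\le2\exp\Bigl(-c_0\min\Bigl\{\frac{t^2}{s^4\|Q\|_F^2},\frac{t}{s^2\|Q\|}\Bigr\}\Bigr),
\]
where $c_0>0$ is an absolute constant. For an orthogonal projection $Q$ this yields
\begin{equation}\label{eq:hw}
\Prob\bigl(\bigl|\|Q\eta\|^2-\E\|Q\eta\|^2\bigr|>N^{3/4}\bigr)\le2e^{-c_s\sqrt N},\qquad
\E\|Q\eta\|^2=\sum_\ell Q_{\ell\ell}\,\E\eta_\ell^2,
\end{equation}
with $c_s>0$ depending only on $s$. The bound remains summable after multiplication by $N$.

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
By Lemma~\ref{lem:gap} and continuity, we can choose $\delta\in(0,1]$ with $2\delta<\min_{k,A}\sqrt{v_{k,A}}$ and
\begin{equation}\label{eq:delta}
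\sum_k2\log\bigl(\sqrt{v_{k,\varpi_\pi(k)}}-2\delta\bigr)-\sum_k2\log(\sigma_k+\delta)\ge\frac\xi2\qquad\text{for all }\pi\notin\Pi^0 .
\end{equation}
Choose $T\ge1$ with $\E[X_k^2\ind\{|X_k|>T\}]\le\delta^2/8$ for all $k$, and put $\rho=\delta^2/(8T^2)$.

Fix $(k,A)$ and write the response vector as $y=\mathbf h+\eta$, where $h$ is the conditional mean of $X_k$ given $\mathbf X_A$. Let $Q$ be the orthogonal projection onto $W_A+\R\mathbf h$. It depends only on the predictors, and
\[
\dist_N(y,W_A)^2\ge\|(I-Q)y\|_N^2=\|\eta\|_N^2-\|Q\eta\|_N^2 .
\]
The strong law gives $\|\eta\|_N^2\to v_{k,A}$. Split $\eta=\eta'+\eta''$, where $\eta'_\ell$ is $y_\ell\ind\{|y_\ell|\le T\}$ minus its conditional mean given $\mathbf x_{\ell A}$. By the strong law, $\lim\|\eta''\|_N^2\le\delta^2/8$. Given the predictors, the entries of $\eta'$ are independent, centered and bounded by $2T$, and their variances are at most $T^2$. By \eqref{eq:hw} and the Borel--Cantelli lemma, eventually $\|Q\eta'\|^2\le T^2(\rho N+1)+N^{3/4}$. Hence
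\[
\limsup_{N\to\infty}\|Q\eta\|_N^2\le2T^2\rho+\delta^2/4=\delta^2/2 .
\]
Eventually, therefore, $\dist_N(y,W_A)\ge\sqrt{v_{k,A}}-\delta$. By Condition~1, every estimate in $\mathcal E_{k,A}$ then has $\widehat\sigma_{k,A}\ge\sqrt{v_{k,A}}-2\delta$. There are finitely many pairs $(k,A)$, so Condition~2 and \eqref{eq:delta} give \eqref{eq:separation}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $X_3,\dots,X_p$ be standard normal. Write $X=X_1$ and $Y=X_2$, with sample vectors $x$ and $y$. The nodes $3,\dots,p$ have the same predecessors under $\pi^0$ and $\pi'$, so
\begin{equation}\label{eq:ratio}
R(m):=\exp\bigl(\widehat S_m(\pi')-\widehat S_m(\pi^0)\bigr)=\frac{\|y\|^2\,\RSS_{X|Y}(m)}{\|x\|^2\,\RSS_{Y|X}(m)} .
\end{equation}
Here $\RSS_{X|Y}$ belongs to the regression of $X$ on $Y$. A superscript $X$ or $Y$ indicates the predictor from which a Gram matrix is built. We have to show that $R(m)<1$. Section~\ref{app:early} proves Part~1. Sections~\ref{app:poly} to~\ref{app:model} prepare Part~2, which is proved in Section~\ref{app:late}.

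\subsection{A Bounded Number of Iterations}\label{app:early}

Let $Z$ and $\varepsilon$ be independent and standard normal, and let $g(z)=ze^{-z^2/(2\varsigma_1)}$. For $b\ge1$ set $X=bZ$ and $Y=g(Z)+\varepsilon$. By \eqref{eq:onb} and Lemma~\ref{lem:rkhs}, this is a CAM with $f_{21}=g(\cdot/b)\in H_1$. For $1\le m\le M$, \eqref{eq:rss} and \eqref{eq:a} give
\[
\frac{\RSS_{X|Y}(m)}{\|x\|^2}\le1-\kappa\frac{x^\top\Gamma^Yx}{\|x\|^2},\qquad
\frac{\RSS_{Y|X}(m)}{\|y\|^2}\ge1-\frac{2M}\lambda\,\frac{y^\top\Gamma^Xy}{\|y\|^2}.
\]
Let $(Z',Y')$ be an independent copy of $(Z,Y)$. By the strong law in the separable Hilbert spaces $H_2$ and $H_1$, the two Rayleigh quotients converge almost surely to
\[
\theta=\bigl\|\E[ZK_2(\cdot,Y)]\bigr\|_{H_2}^2\qquad\text{and}\qquad
\theta_b=\frac{\E\bigl[YY'e^{-b^2(Z-Z')^2/(2\varsigma_1)}\bigr]}{\E Y^2}.
\]
The number $\theta$ does not depend on $b$. If it were zero, then $\E[Zh(Y)]=0$ for all $h\in H_2$, and density would give $\E[ZY]=0$. But $\E[ZY]=\E[Zg(Z)]>0$, so $\theta>0$. By dominated convergence, $\theta_b\to0$ as $b\to\infty$. Any $b$ with $2M\theta_b/\lambda<\kappa\theta$ proves Part~1. \qed

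\subsection{Results on Polynomials at Random Nodes}\label{app:poly}

In this section and the next, $z_1,z_2,\dots$ are i.i.d.\ copies of a random variable $Z$ such that
\begin{equation}\label{eq:Z}
Z\text{ has a density bounded by }1,\qquad\text{and}\qquad\E Z^2\le2 .
\end{equation}

\begin{lemma}\label{lem:nodes}
For every $c\in(0,1)$ there is $L(c)>0$, depending only on $c$, such that under \eqref{eq:Z} the following statements hold eventually.
\begin{enumerate}
\item Every polynomial $q(z)=\sum_j\gamma_jz^j$ of degree less than $N$ satisfies $\sum_j|\gamma_j|\le e^{6N}\max_{\ell\le N}|q(z_\ell)|$.
\item For every $i\le N$ with $|z_i|>L(c)$ there is a polynomial $q_i$ of degree at most $cN/2$ with $q_i(z_i)=1$ and $|q_i(z_\ell)|\le e^{1-cN/8}$ for all $\ell\ne i$, $\ell\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F(t,z)=\bigl((1+|z|)/|t-z|\bigr)^{1/4}$. The bound on the density gives $\E|t-Z|^{-1/2}\le5$ for all $t$. By the Cauchy--Schwarz inequality, for every Borel set $B$,
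\begin{equation}\label{eq:F}
\E\bigl[F(t,Z)\ind\{Z\in B\}\bigr]\le\Bigl(5\,\E\bigl[(1+|Z|)^{1/2}\ind\{Z\in B\}\bigr]\Bigr)^{1/2}.
\end{equation}

\textbf{1.} For $B=\R$ the right-hand side is less than $3$. Conditioning on $z_i$, Markov's inequality gives $\Prob(\prod_{j\ne i}F(z_i,z_j)>4^N)\le(3/4)^N$. By a union bound and the Borel--Cantelli lemma, eventually
\[
\prod_{j\ne i}\frac{1+|z_j|}{|z_i-z_j|}\le256^N\qquad\text{for all }i\le N .
\]
This product bounds the sum of the absolute coefficients of the $i$-th Lagrange basis polynomial. Expand $q$ in this basis and note that $N\cdot256^N\le e^{6N}$ for large $N$.

\textbf{2.} Let $B=\{z:|z|>L/e\}$. As $L\to\infty$, both $\Prob(Z\in B)$ and the right-hand side of \eqref{eq:F} tend to zero, uniformly over all laws with $\E Z^2\le2$. Choose $L=L(c)$ so that the former is at most $c/8$ and the latter is at most $c/128$. Put
\[
J_i=\{j\le N:j\ne i,\ z_j\in B\},\qquad P_i=\prod_{j\in J_i}2F(z_i,z_j).
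\]
Then $\E[P_i\mid z_i]\le(1+c/64)^N$, so $\Prob(P_i>e^{cN/32})\le e^{-cN/64}$. Hence eventually $P_i^4\le e^{cN/8}$ and $|J_i|\le cN/4$ for all $i\le N$. For $|z_i|>L$ define
\[
q_i(z)=\Bigl(\frac z{z_i}\Bigr)^{\lfloor cN/4\rfloor}\prod_{j\in J_i}\frac{z-z_j}{z_i-z_j}.
\]
This polynomial has degree at most $cN/2$, equals $1$ at $z_i$, and vanishes at $z_j$ for $j\in J_i$. Any other sample point $z_\ell$ has $|z_\ell|\le L/e$, so $|z_\ell/z_i|\le1/e$ and $|z_\ell-z_j|\le2|z_j|$ for $j\in J_i$. Thus $|q_i(z_\ell)|\le e^{-\lfloor cN/4\rfloor}P_i^4\le e^{1-cN/8}$.
\end{proof}

\subsection{Results on the Gram Matrix}\label{app:gram}

The first part of the next lemma matches the eigenvalue bound of Lemma~\ref{lem:poly} up to a factor $e^{O(N)}$. The second part shows that the coordinate vector $\mathbf e_i$ of a tail observation lies almost entirely in the span of the leading eigenvectors.

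\begin{lemma}\label{lem:gram}
Assume \eqref{eq:Z}, and fix $b>0$ and $c\in(0,1)$. Consider the Gram matrix of $bz_1,\dots,bz_N$ for the Gaussian kernel with parameter $\varsigma$. Eventually,
\begin{enumerate}
\item $\hmu_r\ge N^{-r}b^{2r}e^{-(13+|\log\varsigma|)N}$ for all $1\le r\le N$, and
\item $\|Q_r\mathbf e_i\|\le e^{-cN/10}$ for all $cN\le r<N$ and all $i$ with $|z_i|>L(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a polynomial $q(z)=\sum_j\gamma_jz^j$ of degree less than $N$, put $g_q(t)=e^{-t^2/(2\varsigma)}q(t/b)$. Once $N\varsigma\ge b^2$, \eqref{eq:onb} and Lemma~\ref{lem:nodes} give
\begin{equation}\label{eq:gq}
\|g_q\|_H^2=\sum_j\gamma_j^2\,j!\Bigl(\frac\varsigma{b^2}\Bigr)^j\le\Bigl(\frac{N\varsigma}{b^2}\Bigr)^{\deg q}e^{12N}\max_\ell q(z_\ell)^2 .
\end{equation}
The value of $g_q$ at $bz_\ell$ is $\omega_\ell q(z_\ell)$, where $\omega_\ell=e^{-b^2z_\ell^2/(2\varsigma)}\le1$. Since $\E Z^2<\infty$, we have $\max_{\ell\le N}z_\ell^2=o(N)$, and so $\min_\ell\omega_\ell=e^{-o(N)}$. In particular, eventually $\|\mathbf g_q\|_N^2\ge e^{-N}\max_\ell q(z_\ell)^2$ for all $q$.

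\textbf{1.} The vectors $\mathbf g_q$ with $\deg q<r$ form a space of dimension $r$. It contains a non-zero vector orthogonal to $u_1,\dots,u_{r-1}$. For this vector, \eqref{eq:interp} and \eqref{eq:gq} give
\[
\hmu_r\ge\frac{\|\mathbf g_q\|_N^2}{\|g_q\|_H^2}\ge e^{-13N}\Bigl(\frac{b^2}{N\varsigma}\Bigr)^r .
\]

\textbf{2.} Let $g=g_{q_i}/\omega_i$ with $q_i$ from Lemma~\ref{lem:nodes}. Then $\|\mathbf e_i-\mathbf g\|\le e^{-cN/8+o(N)}$, and $\|g\|_H^2\le N^{cN/2}e^{O(N)}$ by \eqref{eq:gq}. Lemma~\ref{lem:poly} gives $\hmu_{r+1}\le N^{-cN}e^{O(N)}$. By \eqref{eq:interp},
\[
\|Q_r\mathbf e_i\|\le\|\mathbf e_i-\mathbf g\|+\|Q_r\mathbf g\|\le e^{-cN/8+o(N)}+N^{-cN/4}e^{O(N)},
\]
uniformly in $i$ and $r$.
\end{proof}

\subsection{Construction of the Model}\label{app:model}

We start from the linear Gaussian model, in which the two directions tie, and change it in the tails. This lowers the variance of the effect by much more than it changes the reverse conditional variance on a given bounded interval.

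\begin{lemma}\label{lem:model}
Let $X$ and $\varepsilon$ be independent and standard normal. For every $L>0$ there is a non-zero $f\in H_1$ such that $Z=f(X)+\varepsilon$ satisfies \eqref{eq:Z} and
\[
v_L\,\E Z^2<1,\qquad\text{where }v_L:=\sup_{|z|\le L}\Var(X\mid Z=z).
\]
\end{lemma}

\begin{proof}
Let $I_j(z;f)=\E[X^j\varphi(z-f(X))]$ for $j=0,1,2$. The density of $Z$ is $I_0<1$, and $\Var(X\mid Z=z)=I_2/I_0-(I_1/I_0)^2$. For $f=\mathrm{id}$ this variance equals $1/2$, and $I_0$ is bounded away from zero on $[-L,L]$.

For $M>\max\{L,1\}$ let $f_M(x)=\max\{-M,\min\{x,M\}\}$. For this function, $\E Z^2=2-\Delta_M$ with $\Delta_M=\E[(X^2-M^2)\ind\{|X|>M\}]>0$. Let $P_M=\Prob(|X|>M)$, so that $P_M\le2\varphi(M)/M$. Integration by parts gives
\[
\E[X^2\ind\{|X|>M\}]=2M\varphi(M)+P_M\ge(M^2+1)P_M .
\]
Hence $P_M\le\Delta_M$, and so $\E[X^2\ind\{|X|>M\}]=\Delta_M+M^2P_M\le(1+M^2)\Delta_M$.

If $|z|\le L$ and $|x|>M$, then $\varphi(z-x)$ and $\varphi(z-f_M(x))$ both lie in $[0,\varphi(M-L)]$. Therefore, as $M\to\infty$,
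\[
\sup_{|z|\le L}|I_j(z;f_M)-I_j(z;\mathrm{id})|\le\varphi(M-L)(1+M^2)\Delta_M=o(\Delta_M).
\]
It follows that $v_L=1/2+o(\Delta_M)$ and $v_L\E Z^2=1-\Delta_M/2+o(\Delta_M)$. Fix $M$ so large that this is less than $1$.

Since $\varphi$ is Lipschitz, $I_j(z;f)$ is continuous in $f\in L^2(\mathcal N(0,1))$, uniformly in $z$. The same holds for $\E Z^2$. By Lemma~\ref{lem:rkhs}, we can replace $f_M$ by a non-zero $f\in H_1$ while keeping the strict inequalities $\E Z^2<2$ and $v_L\E Z^2<1$.
\end{proof}

\subsection{A Very Large Number of Iterations}\label{app:late}

We may assume $c<1$. Take $L=L(c)$ from Lemma~\ref{lem:nodes}, and then $f$ and $Z=f(X)+\varepsilon$ from Lemma~\ref{lem:model}. Put $C_1=1+\log\max\{1,16e/\varsigma_1\}$ and $C_2=13+|\log\varsigma_2|$, and choose $b$ with $2c\log b\ge C_1+C_2+4$. The model is
\[
X\sim\mathcal N(0,1),\qquad Y=bZ=bf(X)+b\varepsilon .
\]
Eventually $\|x\|_N^2\le2$, and Lemmas~\ref{lem:poly} and~\ref{lem:gram} give
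\begin{equation}\label{eq:twosided}
\hmu^X_{r+1}\le N^{-r}e^{C_1N}\quad(1\le r<N),\qquad
\hmu^Y_r\ge N^{-r}e^{(C_1+4)N}\quad(cN\le r\le N).
\end{equation}
For $m\ge N^{cN}$, let $r\ge cN$ be the integer determined by
\begin{equation}\label{eq:r}
me^{(C_1+1)N}\le N^r<Nme^{(C_1+1)N}.
\end{equation}
We distinguish two cases. The events used below depend on $m$ only through at most $N$ values of $r$, so all bounds hold uniformly in $m$.

\paragraph{Case 1: $n:=N-r\ge N/\log N$.}
By \eqref{eq:twosided} and \eqref{eq:r}, $m\hmu^X_{r+1}\le e^{-N}$ and $m\hmu^Y_r\ge e^N$. So \eqref{eq:rss} and \eqref{eq:a} give
\begin{equation}\label{eq:proj}
\RSS_{Y|X}(m)\ge(1-o(1))\|Q_r^Xy\|^2,\qquad\RSS_{X|Y}(m)\le\|Q_r^Yx\|^2+o(1).
\end{equation}

For the causal direction, let $\widetilde Q_r$ project onto the vectors in the range of $Q_r^X$ that are orthogonal to $\mathbf f$. It depends only on $x$ and has rank at least $n-1$. Let $\boldsymbol\varepsilon$ be the vector of noise terms. Apply \eqref{eq:hw} given $x$ and take a union bound over $r$. Eventually,
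\begin{equation}\label{eq:forward}
\|Q_r^Xy\|^2\ge b^2\|\widetilde Q_r\boldsymbol\varepsilon\|^2\ge b^2(n-1-N^{3/4})=(1-o(1))\,b^2n .
\end{equation}

For the reverse direction, the conditional mean $\E[X\mid Z=z]=I_1(z;f)/I_0(z;f)$ is smooth. Let $h$ be a compactly supported Lipschitz function that agrees with it on $[-L,L]$. Decompose $x=\mathbf h+\zeta+\eta$, where $\mathbf h=(h(z_\ell))_\ell$ and
\[
\zeta_\ell=(x_\ell-h(z_\ell))\ind\{|z_\ell|>L\},\qquad\eta_\ell=(x_\ell-h(z_\ell))\ind\{|z_\ell|\le L\}.
\]
We bound the three parts in turn.
\begin{itemize}
\item Lemma~\ref{lem:rkhs}, applied to $h(\cdot/b)$ with $T=\sqrt N$, gives $g\in H_2$ with $\|\mathbf h-\mathbf g\|=O(1)$ and $\|g\|_{H_2}\le e^{O(N)}$. By Lemma~\ref{lem:poly}, $\hmu^Y_{r+1}\le N^{-cN}e^{O(N)}$. Hence $\|Q_r^Y\mathbf g\|=o(1)$ by \eqref{eq:interp}, and $\|Q_r^Y\mathbf h\|=O(1)$.
\item By Lemma~\ref{lem:gram}, $\|Q_r^Y\zeta\|\le e^{-cN/10}\sum_\ell|\zeta_\ell|=o(1)$.
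\item Given $z_1,\dots,z_N$, the entries of $\eta$ are independent and centered, with variances at most $v_L$. For $|z|\le L$, the conditional density of $X$ given $Z=z$ is at most a fixed multiple of $\varphi$, so these entries are uniformly sub-Gaussian. By \eqref{eq:hw} and a union bound over $r$, eventually $\|Q_r^Y\eta\|^2\le v_Ln+N^{3/4}$.
\end{itemize}
Together these give $\|Q_r^Yx\|^2\le(1+o(1))v_Ln$. Since $\|y\|^2/\|x\|^2\to b^2\E Z^2$, we conclude from \eqref{eq:ratio}, \eqref{eq:proj} and \eqref{eq:forward} that eventually
\[
R(m)\le(1+o(1))\,v_L\,\E Z^2<1 .
\]

\paragraph{Case 2: $r>N-N/\log N$.}
Here \eqref{eq:r} gives $N^N<N^re^N<Nme^{(C_1+2)N}$. By \eqref{eq:twosided}, $m\hmu_N^Y\ge e^N$ and $\hmu_N^X\le e^{-N}\hmu_N^Y$. For large $N$, \eqref{eq:a} then yields
\[
2m(a_N^Y-a_N^X)\ge2\bigl(\kappa-e^{-N}/\lambda\bigr)m\hmu_N^Y\ge\kappa e^N .
\]
Given $x$, the coefficient $w=(u_N^X)^\top y$ is Gaussian with variance $b^2\ge1$. So $\Prob(|w|<N^{-2})\le N^{-2}$, and eventually $w^2\ge N^{-4}$. By \eqref{eq:rss},
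\[
\RSS_{X|Y}(m)\le e^{-2ma_N^Y}\|x\|^2,\qquad\RSS_{Y|X}(m)\ge e^{-2ma_N^X}w^2 .
\]
Thus $R(m)\le N^4\|y\|^2\exp(-\kappa e^N)\to0$. This completes the proof of Part~2. \qed

\section{Proof of Proposition~\ref{prop:overfit}}\label{app:overfit}

Write $X_j=bZ$ with $b=\sigma_j$ and $Z$ standard normal. Fix $c\in(0,1/2)$, and put $m=\lceil N^{2cN}\rceil$, $r=\lceil cN\rceil$, $L=L(c)$ and $F(z)=\widehat f^{(m)}(bz)$. We show that $F$ nearly interpolates two very close observations, and that this forces it to be large.

By Lemma~\ref{lem:gram}, eventually $m\hmu_r\ge e^N$, and for all $i$ with $|z_i|>L$,
\[
|y_i-F(z_i)|\le\|(I-B^{(m)})\mathbf e_i\|\,\|y\|\le\bigl(\|Q_r\mathbf e_i\|+e^{-ma_r}\bigr)\|y\|\le N^{-1}.
\]
Let $J=[L,L+4]$ and $J'=[L+1,L+3]$, and let $q$ be the Taylor polynomial of $F$ of degree $N-1$ at $L+2$. By Lemma~\ref{lem:rkhs} and \eqref{eq:norm}, eventually
\[
\sup_J|F-q|\le\|\widehat f^{(m)}\|_{H_j}\frac{(8b^2/\varsigma_j)^{N/2}}{\sqrt{N!}}\le N^{cN-N/2}e^{O(N)}\le N^{-1}.
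\]

A positive fraction of the $z_\ell$ falls in $J'$. Divide $J'$ into $O(N^{1.9})$ cells of length at most $N^{-1.9}$. The probability that $n$ i.i.d.\ points occupy distinct cells among $D$ cells is at most $\exp(-n(n-1)/(2D))$. So with probability tending to one, two points $z_i,z_{i'}$ share a cell. Choose the pair as a function of $z_1,\dots,z_N$. Conditionally, $y_i-y_{i'}$ is Gaussian with variance $2\sigma_k^2$, so $|y_i-y_{i'}|\ge N^{-0.1}$ with probability tending to one. On these events the mean value theorem gives $\sup_{J'}|q'|\ge N^{1.8}/2$ for large $N$.

Next, $T(\theta)=q(L+2+2\cos\theta)\sin\theta$ is a trigonometric polynomial of degree at most $N$, and its $L^2$-norm over a period is at most $\|q\|_{L^2(J)}$. The Cauchy--Schwarz inequality for its Fourier coefficients gives $\|T\|_\infty+\|T'\|_\infty\le CN^{3/2}\|q\|_{L^2(J)}$ with an absolute constant $C$. At the angles that correspond to $J'$ we have $|\sin\theta|\ge\sqrt3/2$. Hence $\sup_{J'}|q'|\le C'N^{3/2}\|q\|_{L^2(J)}$ with an absolute constant $C'$.

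It follows that $\|F\|_{L^2(J)}^2$ is at least a constant multiple of $N^{0.6}$. The density of $Z$ is bounded below on $J$, and $\E X_k^2<\infty$. So the prediction error exceeds $\sqrt N$ with probability tending to one.

Finally, choose increasing integers $N_n\ge n$, $n\ge3$, such that for $c=1/n$ this probability is at least $1-1/n$ whenever $N\ge N_n$. Set $m_N=\lceil N^{2N/n}\rceil$ for $N_n\le N<N_{n+1}$. This sequence satisfies \eqref{eq:window} and has the stated property. \qed

\end{document}
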